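# Expert-In-The-Loop Causal Discovery: A Correctness Proof From the Last Round

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ankan and Textor [2025] showed that a directed acyclic graph (DAG) can be learned by alternately adding edges oriented by an expert and deleting edges rejected by d-separation queries. We give a simpler proof of this theorem. Instead of following the graph as it evolves, we inspect one round in which the limit on new edges is not reached. The last round is always such a round. The same paragraph proves both their iterative and their one-pass theorem, and it requires the expert to be right only about adjacent variables. We also correct the printed stopping rule, determine the worst-case number of rounds, and show that cycle repair can be omitted if the conditioning sets are chosen suitably.

## 1 INTRODUCTION

Conditional independence generally determines a causal DAG only up to Markov equivalence [Verma and Pearl, 1990], so some edge directions must come from elsewhere. In the EXPERTINLOOP algorithm of Ankan and Textor [2025], they come from an expert who is consulted whenever the current graph leaves an association unexplained. Their main result (their Theorem 2) says that, given exact d-separation queries, this algorithm returns the true DAG even if the expert invents some causal relationships. A proof has to deal with two features:

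1. **Limited expansion:** Only one edge is added per round, so a true edge may be passed over many times.
2. **Changing tests:** Conditioning sets depend on the current graph, which both gains and loses edges.

Neither matters in the last round. That round adds nothing, so it must have examined every remaining pair of variables, and this alone forces its output to be correct.

Section 3.1 gives the proof. Section 3.2 derives two further results from it, and Section 3.3 compares it with the original argument. No result of Ankan and Textor is assumed.

## 2 BACKGROUND

All graphs have the same finite vertex set $V$, with $n=|V|$. An interior vertex of a path is a *collider* if both of its edges on the path point to it. Let $X\ne Y$ and $\mathbf Z\subseteq V\setminus\{X,Y\}$. A path between $X$ and $Y$ is *open* given $\mathbf Z$ if no non-collider on it is in $\mathbf Z$, and every collider on it is in $\mathbf Z$ or has a descendant in $\mathbf Z$. If there is no open path, $\mathbf Z$ *d-separates* $X$ and $Y$ [Pearl, 2009].

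### 2.1 ASSUMPTIONS

Let $G=(V,E^*)$ be the unknown DAG. We call an edge *true* if it is in $E^*$ and *false* otherwise. The oracle $\mathcal D_G(X,Y,\mathbf Z)$ returns 1 if $\mathbf Z$ d-separates $X$ and $Y$ in $G$, and 0 otherwise.

Asked about a pair $\{X,Y\}$, the expert answers $X\to Y$, $Y\to X$, or None. We assume only:

**(A)** If $X\to Y$ is true, the expert's answer for $\{X,Y\}$ is $X\to Y$.

Ankan and Textor use *$G$-compatible ancestral oracles*. Such an oracle answers $X\to Y$ whenever $X$ is an ancestor of $Y$ in $G$. If neither vertex is an ancestor of the other, it answers according to ancestry in an arbitrary second DAG $H$. Parents are ancestors, so all these oracles satisfy (A).

### 2.2 PROPERTIES OF D-SEPARATION

Two facts are immediate from the definition.

**(D1)** No set d-separates adjacent vertices, since an edge is an open path.

**(D2)** Deleting edges preserves d-separation, since it creates neither paths nor descendants.

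We also need to know that separating sets exist. This is the graphical form of the classical local Markov property, which we prove for completeness.

**Lemma 1.** *In a DAG, suppose that $\mathbf Z\subseteq V\setminus\{X,Y\}$ contains all parents of $Y$, and that $\mathbf Z\cup\{X\}$ contains no descendant of $Y$. Then $\mathbf Z$ d-separates $X$ and $Y$. In particular, any two non-adjacent vertices are d-separated by some set.*

*Proof.* Take a path from $Y$ to $X$. If it begins $Y\leftarrow W$, then $W$ is a non-collider in $\mathbf Z$. Otherwise, follow it while its edges point forward. Since $X$ is not a descendant of $Y$, we stop at a collider. This collider and its descendants are descendants of $Y$, so none is in $\mathbf Z$. In neither case is the path open.

For the last claim, name the two vertices so that $X$ is not a descendant of $Y$, and let $\mathbf Z$ be the set of parents of $Y$. □

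## 3 CORRECTNESS OF EXPERT-IN-THE-LOOP CAUSAL DISCOVERY

### 3.1 RECOVERING THE DAG IN THE LAST ROUND

Algorithm 1 writes Algorithms 1–4 of Ankan and Textor [2025] as a single loop, whose iterations we call *rounds*. It maintains the current edges $E$ and a blacklist $B$. A pair of vertices is *free* if neither of its orientations is in $E\cup B$. The parameter $k\in\{1,2,\dots,\infty\}$ limits the number of edges added per round. EXPERTINLOOP is the case $k=1$, and their one-pass method is the first round with $k=\infty$.

---

**Algorithm 1:** Structure learning with an expert.

Start with $E=B=\emptyset$ and repeat the following steps.

1. **EXPAND.** Set $L=\emptyset$. Visit the free pairs $\{X,Y\}$ in any order, stopping early if $|L|=k$. For each, choose any $\mathbf Z$ that d-separates $X$ and $Y$ in $(V,E)$. If $\mathcal D_G(X,Y,\mathbf Z)=0$, ask the expert and put the answer in $L$, unless it is None. Finally, add $L$ to $E$.
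2. **FIXCYCLES.** Find all edges $X\to Y$ on directed cycles of $(V,E)$ such that $\mathcal D_G(X,Y,\mathbf Z)=1$ for some $\mathbf Z$. Move them from $E$ to $B$.
3. **PRUNE.** For each edge $e=X\to Y$ in $E$, choose any $\mathbf Z_e$ that d-separates $X$ and $Y$ in $(V,E\setminus\{e\})$. Then move from $E$ to $B$ all $e$ with $\mathcal D_G(X,Y,\mathbf Z_e)=1$.

Return $(V,E)$ after the first round in which no edge is added or moved.

---

The stopping rule needs a comment. Line 9 of the printed Algorithm 4 compares the edge sets just before and after PRUNE, so it stops as soon as nothing is pruned. This is evidently a slip: for a complete DAG on three vertices, it would return a single edge. In the authors' proof, the loop continues when an edge is added or pruned and ends when nothing changes. That is the rule stated above.

We first check that the instructions can be carried out.

**Proposition 1.** *Under (A), the separating sets requested by EXPAND and PRUNE always exist.*

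*Proof.* Since $G$ is acyclic, every directed cycle in $E$ contains a false edge. The expert supplied this edge, so by (A) its endpoints are non-adjacent in $G$. By Lemma 1, FIXCYCLES removes it. Hence $E$ is acyclic whenever EXPAND or PRUNE begins, and Lemma 1 provides the sets. □

**Theorem 1.** *Under (A), for every $k$ and all choices of visiting orders and separating sets, Algorithm 1 stops and returns $G$. If $k=\infty$, its graph equals $G$ after the first round.*

*Proof.* Consider a round that adds fewer than $k$ edges, so that EXPAND visits every free pair. Let $X\to Y$ be true. If $\{X,Y\}$ is free, then by (D1) the expert is asked about it in this round. If it is not free, the expert was asked earlier. Either way, $X\to Y$ enters $E$ by (A), and it never leaves by (D1). Thus $E^*\subseteq E$ when PRUNE begins. For each false $e\in E$ we then have $E^*\subseteq E\setminus\{e\}$, so by (D2) the set $\mathbf Z_e$ d-separates the endpoints of $e$ in $G$, and $e$ is removed. The round therefore ends with $E=E^*$.

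If $k=\infty$, this applies to the first round. For any $k$, the loop stops, because each edge is added at most once and moved at most once. Its last round adds no edge, and so ends with $E=E^*$. □

For a $G$-compatible ancestral oracle, the cases $k=1$ and $k=\infty$ are Theorems 2 and 1 of Ankan and Textor [2025], respectively. This completes the proof of both.

### 3.2 COUNTING ROUNDS AND QUERIES

The original analysis bounds the number of rounds by $n(n-1)+1$. The exact worst case is about half of this.

**Proposition 2.** *Under (A), Algorithm 1 uses at most $\binom n2+1$ rounds. Equality holds if $k=1$ and $G$ is complete.*

*Proof.* Suppose that a round adds no edge. It ends with $E=E^*$, so it began with $E^*\subseteq E$. In fact it began with $E=E^*$. This is clear for the first round, where $E=\emptyset$. For a later round, the preceding PRUNE received a superset of $E^*$ and so, as shown above, removed every false edge. By (D1) the round moves no edge, and it is the last.

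Every round but the last therefore uses up a free pair. If $k=1$ and $G$ is complete, each of the $\binom n2$ edges needs its own round. □

Ankan and Textor list the exponential search in FIXCYCLES as a limitation of their method. Our proof uses that step only to make separating sets available. For their oracles, we can specify suitable sets directly.

**Proposition 3.** *Let the expert be a $G$-compatible ancestral oracle. Omit FIXCYCLES, let EXPAND use any $\mathbf Z\subseteq V\setminus\{X,Y\}$, and let PRUNE test $e=X\to Y$ with*
$$\mathbf Z_e=\{W\neq X : W\to Y\in E\}.$$
*Then the conclusions of Theorem 1 and Proposition 2 still hold, and each round uses at most $n(n-1)$ d-separation queries.*

*Proof.* These sets are defined even if $E$ has cycles, so only the appeal to (D2) needs replacing. Suppose that $E^*\subseteq E$ and that $e=X\to Y$ is a false edge of $E$. Then $\mathbf Z_e$ contains all parents of $Y$ in $G$. For each $W\in\mathbf Z_e\cup\{X\}$ the oracle answered $W\to Y$, so $W$ is not a descendant of $Y$ in $G$. By Lemma 1, applied to $G$, the edge $e$ is removed. Finally, EXPAND and PRUNE each make at most one query per pair. □

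### 3.3 COMPARISON TO THE ORIGINAL PROOF

The only earlier proof we know is that of Ankan and Textor [2025], and three observations above come from it. The pruning argument is that of their Proposition 3. The observation that every cycle contains a removable edge is from their Proposition 2, which treats one expansion from the empty graph. The termination count is from their Theorem 2.

Their proof is already short, and the simplification lies in what is no longer needed. Besides these observations, their argument for the iterative algorithm makes three claims about its evolution:

1. The loop stops exactly when the current graph is $G$.
2. Every true edge is eventually selected, despite the limit $k=1$.
3. Once $G$ is reached, the following round leaves it unchanged.

The first claim is asserted at the outset, and the second depends on knowing that the loop cannot stop too soon. Our proof of Theorem 1 replaces all three by the observation that the last round does not reach the limit $k$. It never has to locate the round in which $G$ first appears, or to show that $G$ persists.

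The same observation removes the need for a separate one-pass analysis. Their route to both theorems passes through three propositions, including a description of the expanded graph as a transitive closure. Here both theorems follow from one paragraph, which uses neither ancestry nor the second DAG $H$.

## 4 CONCLUSIONS

The correctness of EXPERTINLOOP can be read from its last round: all true edges are present by then, and their presence exposes every false edge. Showing that true edges survive while each false edge meets a separating set is also the pattern of the classical proof for the PC algorithm [Spirtes et al., 1993]. Proposition 3 adapts the familiar recovery of a DAG from a causal order (see Raskutti and Uhler [2018]) to expert answers that need not form an order. Vashishtha et al. [2023] advocate eliciting such order information from imperfect experts. Hiremath et al. [2026] instead let the expert guide only the sequence of tests, which preserves correctness under arbitrary expert errors.

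Our results, like the original theorems, assume exact d-separation queries and no latent variables. Assumption (A) cannot be dropped for this algorithm, since by (D1) a reversed true edge is never removed. It remains to be seen how the variant without cycle repair behaves on finite samples.
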